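\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\est}{\widehat\theta_n}

\begin{document}

\title{\textbf{Sharp tail conditions for consistency of the minimum cumulative Kullback-Leibler estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what the true distribution alone guarantees about the consistency of the minimum cumulative Kullback-Leibler estimator. The data are i.i.d.\ real observations with finite mean, the model is correctly specified, and errors are measured in Wasserstein distance. The estimator is always weakly consistent. It is strongly consistent in every model if and only if the tail function $\tau$ satisfies $\int\tau(x)\log^+\{1/(|x|\tau(x))\}\,dx<\infty$, which a finite mean does not imply. For each distribution with unbounded support, the worst rate in probability over all models is $(E\max_{i\le n}|X_i|/n)^{1/2}$. The estimator is $\sqrt n$-consistent in every finite-dimensional model satisfying a Lipschitz and an identifiability condition if and only if the mean residual life is bounded in both tails. Each lower bound comes from a one-parameter model in which a sample proportion estimates the parameter at rate $n^{-1/2}$.
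\end{abstract}

\section{Introduction}

Let $X$ be a random variable with distribution function $F$, survival function $S=1-F$ and $m=E|X|<\infty$. Its tail function is
\[
\tau_F(x)=F(x)\quad(x<0),\qquad \tau_F(x)=S(x)\quad(x\ge0),
\]
so that $\int\tau_F\,dx=m$. With $\varphi(a,b)=a\log(a/b)-a+b$, the cumulative Kullback-Leibler ($CKL$) divergence of $F$ relative to $G$ is
\[
CKL(F\|G)=\int_{\mathbb R}\varphi\big(\tau_F(x),\tau_G(x)\big)\,dx .
\]
Let $F_n$ be the empirical distribution of an i.i.d.\ sample $X_1,\dots,X_n$ from $F$, and write $\tau=\tau_F$ and $\tau_n=\tau_{F_n}$. In a family $\{F_\theta\}$, a minimum $CKL$ estimator ($MCKLE$) $\est$ minimizes $CKL(F_n\|F_\theta)$. Equivalently, it minimizes $g(F_\theta)$, where
\[
g(G)=\int\tau_G\,dx-\int\tau_n\log\tau_G\,dx .
\]

\citet{Liu} introduced this estimator for nonnegative data. \citet{Yari} applied it to the Weibull family, and \citet{BH} based a test of exponentiality on the divergence. \citet{MA} gave the above extension to the real line. They treated the $MCKLE$ as a root of an estimating equation $\sum_i\psi(X_i,\theta)=0$, and obtained weak consistency for bounded and continuous $\psi$ under a rank condition (their Theorem 6). From the general theory of such equations they also derived a normal limit with variance $A/B^2$ (their Theorem 7). Recently, \citet{OZ} proved consistency and asymptotic normality for cumulative power divergences. Their theorems need a positive power and a finite integrating measure, and so do not cover $CKL$.

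The motivation given for the $MCKLE$ is much more general than these results. No density is involved and $F_n$ always converges to $F$, from which \citet{MA} conclude that $CKL(F_n\|F)$ tends to zero. Pointwise convergence does not control this integral, however. For the related empirical cumulative residual entropy, \citet{Rao} proved almost sure convergence under a moment of order $p>1$. Strong laws for $F_n$ in weighted and function space norms have also been studied; see \citet{Lai} and \citet{Nor}. We know of no earlier necessary and sufficient condition on $F$ for the $MCKLE$.

Our purpose is to find out how far the assumptions on the model can be removed. Let $W(F,G)=\int|F-G|\,dx$ be the Wasserstein distance. For $F$ with finite mean and models that contain $F$, we prove the following.
\begin{enumerate}
\item $W(F_{\est},F)=O_P\{(E\max_{i\le n}|X_i|/n)^{1/2}\}$ in every model. For each $F$ with unbounded support, some model attains this rate with probability bounded away from zero.
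\item $W(F_{\est},F)\to0$ almost surely in every model if and only if
\begin{equation}\label{eq:J}
J(F)=\int_{\{\tau>0\}}\tau(x)\log^+\frac1{|x|\tau(x)}\,dx<\infty .
\end{equation}
This is also the exact condition for $CKL(F_n\|F)\to0$ almost surely.
\item $\est$ is $\sqrt n$-consistent in every Lipschitz model (Definition \ref{def:model}) if and only if both tails of $F$ have bounded mean residual life.
\end{enumerate}

Section \ref{sec:tools} contains a basic inequality and the models used for the lower bounds. The three results are proved in Section \ref{sec:main}. That section ends with a model through the Pareto distribution at which the maximum likelihood estimator ($MLE$) is efficient and the $MCKLE$ is slower by a power of $n$.

\section{A basic inequality and a class of models}\label{sec:tools}

In this section, we fix the terminology and prepare the constructions. Let $H$ be the Hellinger distance, $H^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2$.

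\begin{definition}\label{def:model}
A \emph{model for $F$} is a family $\{F_\theta:\theta\in\Theta\}$ of distributions with finite means, indexed by an arbitrary set, such that $F_{\theta_0}=F$ for some $\theta_0$. It is a \emph{Lipschitz model} if $\Theta$ is a bounded subset of some $\mathbb R^k$ and, for some $L<\infty$ and all $\theta,\theta'\in\Theta$,
\[
H(F_\theta,F_{\theta'})\le L|\theta-\theta'|,\qquad W(F_\theta,F)\ge|\theta-\theta_0|/L .
\]
\end{definition}

\begin{remark}
An identifiable model on a compact convex set is Lipschitz if it is continuously differentiable in quadratic mean and has nonsingular Fisher information at $\theta_0$. The first inequality is the mean value theorem. If the second failed along a sequence $\theta_j$, then $\theta_j\to\theta_0$ by identifiability. For a limiting direction $u$, Fatou's lemma would give $u^T\partial_\theta F_{\theta_0}(x)=0$ for almost all $x$, contradicting nonsingularity.
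\end{remark}

Our upper bounds hold for every measurable $\est$ with $g(F_{\est})\le g(F)$, and hence for the $MCKLE$ whenever it exists. In the models used for the lower bounds a minimizer exists, and the conclusions hold for every minimizer. Unless stated otherwise, probabilities are computed under $F$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$.

Put $m_n=n^{-1}\sum_i|X_i|$ and
\[
d(F,G)=\Big\{\int(\sqrt{\tau_F}-\sqrt{\tau_G})^2dx\Big\}^{1/2},\qquad
\chi_n^2=\int_{\{\tau>0\}}\frac{(\tau_n-\tau)^2}{\tau}\,dx,\qquad
r_n=\int\min\Big(\tau,\frac1n\Big)dx .
\]
The inequality $\log u\le u-1$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:elem}
(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le\frac{(a-b)^2}{b},\qquad
W(F,G)\le d(F,G)\{2\sqrt m+d(F,G)\}.
\end{equation}
By dominated convergence $r_n\to0$. The sequence $nr_n$ is bounded if $F$ has bounded support and tends to infinity otherwise. Since $1-(1-s)^n$ lies between $\frac12\min(ns,1)$ and $\min(ns,1)$,
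\[
E\max_{i\le n}|X_i|\le nr_n\le4E\max_{i\le n}|X_i| .
\]
We call
\[
\Gamma_n(G)=g(F)-g(G)=\int\Big\{\tau_n\log\frac{\tau_G}{\tau}-(\tau_G-\tau)\Big\}dx
\]
the \emph{gain} of $G$. Almost surely $g(F)$ is finite and $\tau_n=0$ on $\{\tau=0\}$, so the gain is well defined. The $MCKLE$ maximizes it over the model.

\begin{lemma}\label{lem:basic}
Almost surely, for every $G$ with finite mean,
\begin{equation}\label{eq:basic}
\Gamma_n(G)\le2\chi_n\,d(F,G)-d(F,G)^2 .
\end{equation}
Moreover, $P(\chi_n>\sqrt{r_n}/\varepsilon)\le3\varepsilon$ for all $n$ and $0<\varepsilon<1$.
\end{lemma}

\begin{proof}
Where $\tau>0$, the bound $\log u\le2(\sqrt u-1)$ shows that the integrand of $\Gamma_n(G)$ is at most
\begin{equation}\label{eq:pointwise}
2\,\frac{\tau_n-\tau}{\sqrt\tau}\,(\sqrt{\tau_G}-\sqrt\tau)-(\sqrt{\tau_G}-\sqrt\tau)^2 .
\end{equation}
Where $\tau=0$ it equals $-\tau_G$. The Cauchy-Schwarz inequality now gives \eqref{eq:basic}.

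Let $R=\{x:\tau(x)\ge\varepsilon/n\}$. By a union bound on each half-line, $\tau_n$ vanishes outside $R$ with probability at least $1-2\varepsilon$. On that event $\chi_n^2$ equals
\[
\int_R\frac{(\tau_n-\tau)^2}{\tau}\,dx+\int_{R^c}\tau\,dx .
\]
This variable has expectation at most $\int_Rn^{-1}dx+\int_{R^c}\tau\,dx\le r_n/\varepsilon$. Markov's inequality completes the proof.
\end{proof}

Our counterexamples share one design. The parameter moves the centre of the distribution linearly, and some parameter values also change the far tail. The $MCKLE$ then accepts a wrong centre in exchange for a better fit to the extreme observations.

Suppose that $S(x)>0$ for all $x$. Choose $0<z_0<z$ such that $I_1=(0,z_0]$ and $I_2=(z_0,z]$ have positive probability. Let $b$ be a positive multiple of $1_{I_2}/F(I_2)-1_{I_1}/F(I_1)$ with $|b|\le1/2$, and let $\Delta(x)=\int_{(x,\infty)}b\,dF$. Then $0\le\Delta\le S/2$, the function $\Delta$ vanishes outside $[0,z]$, and $\int\Delta\,dx=E\{Xb(X)\}>0$.

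\begin{definition}
A \emph{tail model} is a model of the form
\[
dF_\theta=dG_\theta+\theta b\,dF,\qquad-1\le\theta\le1,
\]
where $G_0=F$ and $G_\theta(x)=F(x)$ for $0\le x\le z$. We require that $\int\tau_{G_\theta}dx$ and each $G_\theta(x)$ be continuous in $\theta$. The true value is $\theta_0=0$.
\end{definition}

In a tail model, $g(F_\theta)$ is lower semicontinuous by Fatou's lemma, so a minimizer exists. Also $W(F_\theta,F_{\theta'})\ge|\theta-\theta'|\int\Delta\,dx$. The probability $F_\theta(I_2)$ is a nonconstant affine function of $\theta$. Hence the proportion of observations in $I_2$ gives an unbiased, strongly consistent estimator of $\theta$, with variance at most $C/n$ on the whole model.

\begin{lemma}\label{lem:split}
Let $\xi_n^2=\int_0^z(S_n-S)^2/S\,dx$, where $S_n=1-F_n$. Then $\xi_n^2\le z/S(z)$ and $E\xi_n^2\le z/n$. In a tail model,
\[
-\xi_n^2-z\theta^2\le\Gamma_n(F_\theta)-\Gamma_n(G_\theta)\le\xi_n^2,\qquad
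d(F_\theta,F)^2\le d(G_\theta,F)^2+z\theta^2 .
\]
\end{lemma}

\begin{proof}
The bounds on $\xi_n^2$ are immediate. The functions $\Delta$ and $\tau_{G_\theta}-\tau$ are nonzero on disjoint sets, and $\int\Delta^2/S\,dx\le z/4$. This gives the bound on $d$, and also
\[
\Gamma_n(F_\theta)-\Gamma_n(G_\theta)=\int_0^z\{S_n\log(1+\theta\Delta/S)-\theta\Delta\}\,dx .
\]
By \eqref{eq:pointwise}, the integrand is at most $(S_n-S)^2/S$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the integral is at least $-|\theta|\xi_n\sqrt z/2-z\theta^2/4\ge-\xi_n^2-z\theta^2$.
\end{proof}

The next tail model adds a small exponential component with a large mean. Components that move with the parameter are a classical source of inconsistent likelihood estimators; see \citet{Bah} and \citet{Fer82}. The one used here leaves the $MLE$ consistent.

\begin{lemma}\label{lem:exp}
Let $\zeta,\mu:[-1,1]\to[0,1]$ be continuous, with $\zeta(0)=0$ and with $\zeta=0$ wherever $\mu=0$. Suppose that, outside a finite set, both are continuously differentiable, $\mu>0$, and $|\zeta'|\mu+\zeta|\mu'|$ is bounded. Put $\eta=\zeta(\theta)^2$, $\lambda=\mu(\theta)^2$ and $\kappa=S(z)/2$. Define $G_\theta=F$ on $(-\infty,z]$ and
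\begin{equation}\label{eq:exp}
1-G_\theta(x)=(1-\eta\lambda/2)S(x)+\kappa\eta\lambda e^{-\lambda(x-z)},\qquad x\ge z .
\end{equation}
The resulting tail model is Lipschitz, and its $MLE$ is strongly consistent at every $\theta$. If $y=1/\lambda\ge z$ and $\max_{i\le n}X_i\ge2y$, then
\begin{equation}\label{eq:gain}
\Gamma_n(F_\theta)\ge\frac yn\log\Big(1+\frac{\kappa e^{-2}\eta}{yS(y)}\Big)-\eta\lambda m_n-\eta-z\theta^2-\xi_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:mean}
\int(\tau_{G_\theta}-\tau)\,dx=\kappa\eta-\frac{\eta\lambda}2\int_z^\infty S\,dx ,
\end{equation}
which is continuous in $\theta$ and at most $\eta$.

The measure $F_\theta$ is a sum of two parts. The first has $F$-density $1+\theta b-\frac12\eta\lambda1_{(z,\infty)}$, which is at least $1/2$ and is Lipschitz in $\theta$ uniformly in $x$. The second has a Lebesgue density on $(z,\infty)$ with square root $\sqrt\kappa\,\zeta\mu^2e^{-\mu^2(x-z)/2}$. This root is continuous in $\theta$ as an element of $L^2$. Outside the finite set, its derivative has norm at most $|\zeta'|\mu+\sqrt2\,\zeta|\mu'|$. As $H^2$ is subadditive under sums of measures, the model is Lipschitz.

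For the $MLE$ we use the theorem of \citet{Wald}, in the form given by \citet[Theorem 17]{Fer96}. It yields strong consistency at $\theta$ when the parameter set is compact, the family is identifiable, the densities are continuous in the parameter, and $E_\theta\log(\sup_{\theta'}f_{\theta'}/f_\theta)<\infty$. Take densities with respect to $F$ plus Lebesgue measure. Since $\lambda^2e^{-\lambda u}\le\min(1,u^{-2})$ for $u>0$, the function $\sup_{\theta'}f_{\theta'}$ is integrable, which implies the last condition.

Finally, for $x\ge z$,
\[
\log\frac{1-G_\theta(x)}{S(x)}\ge-\eta\lambda+\log\Big(1+\frac{\kappa\eta\lambda e^{-\lambda x}}{S(x)}\Big).
\]
The last term is nonnegative. On $[y,2y)$ we have $S_n\ge1/n$, $S\le S(y)$ and $e^{-\lambda x}\ge e^{-2}$. Multiplying by $S_n$, integrating, and using \eqref{eq:mean} and Lemma \ref{lem:split} gives \eqref{eq:gain}.
\end{proof}

\section{Asymptotic limits of the estimator}\label{sec:main}

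In this section we prove the three results. Throughout, $F$ has finite mean. All statements are invariant under replacing $X$ by $-X$, so in each construction we may assume that the relevant tail is the right one. If $F$ has a density, so do all members of the models that we construct.

\subsection{Weak consistency and the worst-case rate}

\begin{theorem}\label{th:rate}
(i) $CKL(F_n\|F)=O_P(r_n)$. In every model for $F$, for all $n$ and $0<\varepsilon<1$,
\[
P\Big(W(F_{\est},F)>\frac{4\sqrt{mr_n}}{\varepsilon}+\frac{4r_n}{\varepsilon^2}\Big)\le3\varepsilon .
\]
(ii) If $F$ has unbounded support, there are a one-parameter model with $F_0=F$ and a constant $c>0$ such that $F_\theta(x)$ is infinitely differentiable in $\theta$ for each $x$, $W(F_\theta,F)\ge c|\theta|$, and
\[
P\big(|\est|\ge c\sqrt{r_n}\big)\ge1/100\qquad\text{for all large }n .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:elem}, $CKL(F_n\|F)\le\chi_n^2$. By \eqref{eq:basic}, $d(F_{\est},F)\le2\chi_n$. Part (i) follows from Lemma \ref{lem:basic} and \eqref{eq:elem}.

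For (ii), assume that the right tail is unbounded, so that tail models are available. Since $nr_n\to\infty$, we can choose $z_n\ge z$ tending to infinity so slowly that
\[
z_n+1/P(\pm X>z_n)=o(nr_n)
\]
for each sign whose tail is unbounded. For each $n$, one of the two half-lines contributes at least half of $r_n$, and for large $n$ its tail is unbounded. We describe Steps 1 and 2 when it is the right half-line. For the remaining $n$ we use their mirror image.

\emph{Step 1: the sample tail is far from the true tail.} Let $D_n=\int_{z_n}^\infty\varphi(S_n,S)\,dx$, and take $n$ so large that $S(z_n)\le1/2$. We claim that for $x\ge z_n$ and $s=S(x)$,
\begin{equation}\label{eq:anti}
P\big\{\varphi(S_n(x),s)\ge\min(s,1/n)/25\big\}\ge1/28 .
\end{equation}
Put $N=nS_n(x)$ and $\nu=ns$. If $\nu\le1/2$, then $P(N=0)\ge1/2$ and $\varphi(0,s)=s$. If $\nu>1/2$, then $v=\operatorname{Var}N\ge\nu/2>1/4$ and $E(N-\nu)^4\le3v^2+v\le7v^2$. The Paley-Zygmund inequality gives $(N-\nu)^2\ge v/2\ge\nu/4$ with probability at least $1/28$. This forces $|\sqrt N-\sqrt\nu|\ge1/5$, and \eqref{eq:anti} follows from \eqref{eq:elem}.

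Let $R_n=\int_{z_n}^\infty\min(S,1/n)\,dx$, so that $R_n\ge r_n/2-z_n/n\ge r_n/3$ for large $n$. Let $V_n$ be the same integral restricted to those $x$ for which the event in \eqref{eq:anti} occurs. Then $0\le V_n\le R_n$ and $EV_n\ge R_n/28$, so $P(V_n\ge R_n/56)\ge1/56$. Since $D_n\ge V_n/25$,
\begin{equation}\label{eq:Dn}
P(D_n\ge r_n/4200)\ge1/56 .
\end{equation}

\emph{Step 2: finitely many tails fit the sample.} We have $nS(z_n)\to\infty$, so $S_n(z_n)>0$ with probability tending to one. On this event define a distribution $G^*$ as follows. It agrees with $F$ on $(-\infty,z_n]$. The remaining mass is divided equally among the observations $X_i>z_n$, and the share of $X_i$ is spread uniformly on the interval of length $1/n$ that starts at $\lceil nX_i\rceil/n$. With $c_n=S(z_n)/S_n(z_n)$,
\[
\tau_{G^*}\ge c_nS_n\ \text{ on }[z_n,\infty),\qquad\int_{z_n}^\infty(\tau_{G^*}-c_nS_n)\,dx\le2/n .
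\]
Since $c_n-1=O_P\{(nS(z_n))^{-1/2}\}$, it follows that
\[
e_n:=\int_{z_n}^\infty\varphi(S_n,\tau_{G^*})\,dx\le(c_n-1-\log c_n)m_n+2/n=o_P(r_n).
\]
Also $\Gamma_n(G^*)=D_n-e_n$, and $d(G^*,F)\le\sqrt{e_n}+\chi_n$ by \eqref{eq:elem}. Put $c_0=1/5000$. By \eqref{eq:Dn} and Lemma \ref{lem:basic} with $\varepsilon=10^{-3}$, the event
\[
\Omega_n=\Big\{\Gamma_n(G^*)\ge c_0r_n,\ \ \chi_n\le1000\sqrt{r_n},\ \ d(G^*,F)\le1001\sqrt{r_n},\ \ \max_{i\le n}|X_i|\le n^2\Big\}
\]
has probability at least $1/70$ for large $n$. On $\Omega_n$, the distribution $G^*$ takes only finitely many values. Call this nonrandom finite set $\mathcal G_n$.

\emph{Step 3: the model.} Choose $a>0$ with $4za^2\le c_0/4$. For all large $n$ and all $G\in\mathcal G_n$, choose distinct points $\theta_{n,G}\in(a\sqrt{r_n},2a\sqrt{r_n})$. They accumulate only at zero. Hence there are smooth functions $\omega_{n,G}$ with values in $[0,1]$ and disjoint supports, such that $\omega_{n,G}(\theta_{n,G})=1$ and $\omega_{n,G}$ is supported in $(a\sqrt{r_n},2a\sqrt{r_n})$. Put
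\[
G_\theta=F+\sum_{n,G}\omega_{n,G}(\theta)(G-F).
\]
For fixed $x$ only finitely many terms are nonzero, because $z_n\to\infty$. Thus $G_\theta(x)$ is smooth in $\theta$. On the support of $\omega_{n,G}$ we have $d(G_\theta,F)\le d(G,F)\le1001|\theta|/a$. This gives continuity of $\int\tau_{G_\theta}dx$ at zero, and elsewhere the sum is locally finite. So we have a tail model, and $d(F_\theta,F)\le C|\theta|$ by Lemma \ref{lem:split}.

The event $\Omega_n\cap\{\xi_n^2\le c_0r_n/4\}$ has probability at least $1/100$ for large $n$. On it, Lemma \ref{lem:split} shows that the gain at $\theta_{n,G^*}$ is at least $c_0r_n/2$. By \eqref{eq:basic},
\[
c_0r_n/2\le\Gamma_n(F_{\est})\le2\chi_n\,d(F_{\est},F)\le2000\,C\sqrt{r_n}\,|\est| ,
\]
which proves (ii).
\end{proof}

\begin{corollary}
$W(F_{\est},F)=O_P(n^{-1/2})$ in every model for $F$ if and only if $F$ has bounded support.
\end{corollary}

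\begin{example}
The worst rate over all models is $(\log n)^{1/4}n^{-1/2}$ when $F$ is normal, and $(\log n/n)^{1/2}$ when $F$ is exponential or Laplace. It is $n^{-(\alpha-1)/(2\alpha)}$ when $F$ is Pareto with index $\alpha>1$.
\end{example}

\subsection{Strong consistency}

By Theorem \ref{th:rate}, a finite mean is enough for convergence in probability. Almost sure convergence needs slightly more.

\begin{theorem}\label{th:strong}
With $J(F)$ as in \eqref{eq:J}, the following are equivalent.
\begin{enumerate}
\item[(a)] $J(F)<\infty$.
\item[(b)] $CKL(F_n\|F)\to0$ almost surely.
\item[(c)] $W(F_{\est},F)\to0$ almost surely in every model for $F$.
\item[(d)] $\est\to\theta_0$ almost surely in every one-parameter Lipschitz model for $F$.
\end{enumerate}
If $J(F)=\infty$, then $\limsup_nCKL(F_n\|F)=\infty$ almost surely. In that case there is a Lipschitz model on $[-1,1]$ with $F_0=F$ in which $g(F_\theta)$ is infinitely differentiable in $\theta$, the $MLE$ is strongly consistent, and
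\[
P(\est>1/2\text{ infinitely often})=1 .
\]
\end{theorem}

\begin{proof}
Put $\ell(x)=\log^+\{1/(|x|\tau(x))\}$ where $x\ne0$ and $\tau(x)>0$, and $\ell(x)=0$ elsewhere.

Assume (a). Markov's inequality for $F_n$ gives $\tau_n(x)\le m_n/|x|$, so
\[
0\le\varphi(\tau_n,\tau)\le h_n:=\tau_n(\ell+\log^+m_n)+\tau\qquad(x\neq0).
\]
Let $h=\tau(\ell+\log^+m)+\tau$. Almost surely, $\varphi(\tau_n,\tau)\to0$ and $h_n\to h$ pointwise. The integral $\int\tau_n\ell\,dx$ is an average of $n$ i.i.d.\ variables with mean $J(F)$, so also $\int h_n\,dx\to\int h\,dx<\infty$ almost surely. Fatou's lemma applied to $h_n-\varphi(\tau_n,\tau)$ gives (b).

Next, $CKL(F_n\|F_{\est})\le CKL(F_n\|F)$. By \eqref{eq:elem} and the triangle inequality, $d(F_{\est},F)\le2\,CKL(F_n\|F)^{1/2}$. Thus (b) implies (c), and clearly (c) implies (d). It remains to prove the assertions for $J(F)=\infty$. We may assume that $\int_0^\infty S\ell\,dx=\infty$, in which case $S>0$ everywhere.

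Let $Y_n=X_n^+/2$. We first show that
\begin{equation}\label{eq:limsup}
\limsup_n\ Y_n\ell(Y_n)/n=\infty\quad\text{almost surely.}
\end{equation}
For $x>0$,
\[
S(2x)\ell(2x)\le S(2x)\ell(x)+S(2x)\log\frac{S(x)}{S(2x)}\le S(2x)\ell(x)+S(x).
\]
Therefore $E\int_0^{Y_1}\ell\,dx=\int_0^\infty S(2x)\ell(x)\,dx=\infty$. For $0<x<y$ we have $\ell(x)\le\log(y/x)+\ell(y)$, so $\int_0^y\ell\,dx\le y+y\ell(y)$. Hence $E\{Y_1\ell(Y_1)\}=\infty$, and the second Borel-Cantelli lemma gives \eqref{eq:limsup}.

We now choose the functions in Lemma \ref{lem:exp}. Let $\zeta$ be smooth, at most one, and positive exactly on $(1/2,1)$. Since the mean is finite, $M(y)=\sup_{x\ge y}xS(x)$ decreases to zero. Choose a smooth $\mu$ on $[-1,1]$ with $0<\mu\le1$ on $[-1,1)$, $\mu(1)=0$, and
\begin{equation}\label{eq:mu}
M\big(\mu(\theta)^{-2}\big)\le\zeta(\theta)^4,\qquad3/4\le\theta<1 .
\end{equation}
Condition \eqref{eq:mu} only asks $\mu$ to stay below a function that is bounded away from zero on compact subsets of $[3/4,1)$. A series of smooth bumps with rapidly decreasing coefficients therefore provides such a $\mu$. By Lemma \ref{lem:exp}, the model is Lipschitz and its $MLE$ is strongly consistent. By \eqref{eq:exp}, \eqref{eq:mean} and $\tau_{F_\theta}\ge\tau/2$, the function $g(F_\theta)$ is smooth.

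Fix a sample path on which \eqref{eq:limsup} holds and $m_n\to m$. Take a subsequence along which $Y_n\ell(Y_n)/n\to\infty$. Along it $Y_n\to\infty$, because $y\ell(y)$ is bounded on bounded sets. For large $n$ in the subsequence, the intermediate value theorem gives $\theta_n\in[3/4,1)$ with $\mu(\theta_n)^{-2}=Y_n$. By \eqref{eq:mu}, $\zeta(\theta_n)^2\ge\{Y_nS(Y_n)\}^{1/2}$. Since $Y_n/n\le m_n$, inequality \eqref{eq:gain} yields
\[
\Gamma_n(F_{\theta_n})\ge\frac{Y_n\ell(Y_n)}{2n}-O(1)\longrightarrow\infty .
\]
No gain exceeds $CKL(F_n\|F)$, so this divergence is unbounded. For $\theta\le1/2$ we have $G_\theta=F$, and the gain is at most $z/S(z)$ by Lemma \ref{lem:split}. Hence $\est>1/2$ for all large $n$ in the subsequence.
\end{proof}

\begin{corollary}
If $E\{|X|\log\log(e^e+|X|)\}<\infty$, then $W(F_{\est},F)\to0$ almost surely in every model for $F$. The factor $\log\log$ cannot be replaced by $(\log\log)^\gamma$ for any $\gamma<1$.
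\end{corollary}

\begin{proof}
The function $\tau\ell$ is locally integrable. For $|x|\ge e$, the bound $\log^+u\le u$ gives
\[
\tau(x)\ell(x)\le2\tau(x)\log\log|x|+\frac1{|x|\log^2|x|},
\]
so the moment condition implies $J(F)<\infty$. Now let $X\ge0$ have $S(x)=\{x\log x\,(\log\log x)^2\}^{-1}$ for large $x$. The moment with exponent $\gamma$ is finite for every $\gamma<1$. But $\ell(x)\sim\log\log x$, so $J(F)=\infty$.
\end{proof}

\subsection{$\sqrt n$-consistency in Lipschitz models}

We now ask when the smoothness in Definition \ref{def:model} restores the parametric rate. Let
\[
K(F)=\sup_{y\ge0}\ \max\big\{E(X-y\mid X>y),\ E(-X-y\mid-X>y)\big\}
\]
be the largest mean residual life in the two tails. An expectation conditional on a null event is read as zero.

\begin{theorem}\label{th:mrl}
If $K(F)<\infty$, then $\est-\theta_0=O_P(n^{-1/2})$ in every Lipschitz model for $F$, of any dimension. If $K(F)=\infty$, there is a one-parameter Lipschitz model for $F$, with $1/2\le dF_\theta/dF\le3/2$, in which $\sqrt n(\est-\theta_0)$ is not bounded in probability.
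\end{theorem}

The first assertion rests on the following inequality, which is related to the weighted Hardy inequalities of \citet{Muc}. As in the likelihood theory of \citet{vdG}, we compare $F$ with the midpoint $(F+G)/2$. Put $v_G=\log\{(\tau+\tau_G)/(2\tau)\}$ on $\{\tau>0\}$ and $v_G=0$ elsewhere. Let $t_G(x)$ be the integral of $v_G$ over the interval with endpoints $0$ and $x$. Let $p(x)=P(X\ge x)$ for $x>0$, $p(x)=P(X\le x)$ for $x<0$, and $p(0)=1$.

\begin{lemma}\label{lem:hardy}
Suppose that $K=K(F)<\infty$. For any $G$ and $G'$, the function $t=t_G-t_{G'}$ satisfies
\[
E\,t(X)^2\le128K^2H^2(G,G'),\qquad\sup_{x:\,p(x)>0}p(x)\,t(x)^2\le64K^2H^2(G,G').
\]
\end{lemma}

\begin{proof}
We treat the positive half-line, the other being symmetric. Write $H=H(G,G')$, and let $\|\cdot\|$ be the $L^2(F)$ norm on $(0,\infty)$.

Let $f,q_0,q_1$ be densities of $F,G,G'$ with respect to a common measure. Put $\delta=\sqrt{q_1}-\sqrt{q_0}$ and $q_s=(\sqrt{q_0}+s\delta)^2$ for $0\le s\le1$. Let $\nu_s$ be the finite measure with density $f+q_s$, and let $a_s=2\delta\sqrt{q_s}/(f+q_s)$. Then $\int a_s^2\,d\nu_s\le4H^2$. For $y\ge0$ with $S(y)>0$,
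\[
v_{G'}(y)-v_G(y)=\int_0^1\frac{d}{ds}\log\nu_s((y,\infty))\,ds
=\int_0^1\frac{\int_{(y,\infty)}a_s\,d\nu_s}{\nu_s((y,\infty))}\,ds .
\]
Let $M_s(x)$ be the supremum of the $\nu_s$-averages of $|a_s|$ on $(y,\infty)$, over $0\le y<x$ with $S(y)>0$. The set $\{M_s>u\}$ is a nested union of half-lines on which the average exceeds $u$. Hence $u\,\nu_s(M_s>u)\le\int_{\{M_s>u\}}|a_s|\,d\nu_s$. Integration in $u$, as in Doob's $L^2$ inequality, gives $\int M_s^2\,d\nu_s\le16H^2$. Since $F\le\nu_s$, Minkowski's inequality shows that the nondecreasing function
\[
U(x)=\sup_{0\le y<x}|v_G(y)-v_{G'}(y)|
\]
satisfies $\|U\|\le4H$.

We have $\int_y^\infty S\,dx\le KS(y)$ for all $y\ge0$. Integrating over level sets gives
\[
\int_0^\infty VS\,dx\le K\,E\{V(X);X>0\}
\]
for every nonnegative nondecreasing $V$. Put $T(x)=\int_0^xU\,dy$, so that $|t|\le T$, and let $T_N=\min(T,N)$. Then
\[
\|T_N\|^2\le2\int_0^\infty T_NUS\,dx\le2K\|T_N\|\,\|U\| .
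\]
Letting $N\to\infty$ gives $\|T\|\le8KH$. As $T$ is nondecreasing, $p(x)T(x)^2\le\|T\|^2$. Combining the two half-lines proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mrl}]
Write $(P_n-P)t=n^{-1}\sum_it(X_i)-Et(X)$.

\emph{Sufficiency.} Take $\theta_0=0$ and write $t_\theta=t_{F_\theta}$, so that $t_0=0$. By Fubini's theorem, the midpoint $Q_\theta=(F+F_\theta)/2$ has gain
\[
\Gamma_n(Q_\theta)=(P_n-P)t_\theta-CKL(F\|Q_\theta).
\]
We have $|\sqrt{(a+b)/2}-\sqrt a|\ge|\sqrt b-\sqrt a|/4$. With \eqref{eq:elem}, Definition \ref{def:model} and the boundedness of $\Theta$, this gives
\[
CKL(F\|Q_\theta)\ge d(F,F_\theta)^2/16\ge c|\theta|^2 .
\]
The gain is concave in $G$ and vanishes at $F$, so $\Gamma_n(Q_{\est})\ge0$. Therefore
\begin{equation}\label{eq:key}
c|\est|^2\le(P_n-P)t_{\est}.
\end{equation}

Fix $0<\varepsilon<1$ and let $I=\{x:p(x)\ge\varepsilon/n\}$, so that $P(X\notin I)\le2\varepsilon/n$. Put $Z_n(\theta)=\sqrt n(P_n-P)(t_\theta1_I)$. By Lemma \ref{lem:hardy}, the variable $Y=(t_\theta-t_{\theta'})(X)1_I(X)$ satisfies
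\[
EY^2\le C|\theta-\theta'|^2,\qquad|Y|\le C|\theta-\theta'|\sqrt{n/\varepsilon}.
\]
In particular $Z_n$ has continuous paths. With $q=k+2$, the inequality of \citet{Ros} gives
\[
E|Z_n(\theta)-Z_n(\theta')|^q\le C\big\{(EY^2)^{q/2}+n^{1-q/2}E|Y|^q\big\}\le C_\varepsilon|\theta-\theta'|^q .
\]
A ball of radius $\delta$ in $\mathbb R^k$ has $s$-packing number at most $(C\delta/s)^k$ for $s\le2\delta$. The chaining inequality in $L^q$ \citep[Theorem 2.2.4]{vdVW} bounds the expected supremum by the integral of the $q$th root of this number. Since $q>k$, uniformly in $n$,
\begin{equation}\label{eq:chain}
E\sup_{\theta\in\Theta,\,|\theta|\le\delta}|Z_n(\theta)|\le C_\varepsilon\int_0^{2\delta}(\delta/s)^{k/q}\,ds\le C'_\varepsilon\,\delta .
\end{equation}

With probability at least $1-2\varepsilon$, all observations lie in $I$. Also $|E\{t_\theta(X);X\notin I\}|\le C|\theta|/\sqrt n$ by the Cauchy-Schwarz inequality. On that event, \eqref{eq:key} gives
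\[
c\sqrt n|\est|^2\le|Z_n(\est)|+C|\est| .
\]
Let $M\ge2C/c$. If in addition $2^jM<\sqrt n|\est|\le2^{j+1}M$ for some $j\ge0$, then $|Z_n(\est)|\ge c4^jM^2/(2\sqrt n)$. By \eqref{eq:chain} and Markov's inequality, this has probability at most $C''_\varepsilon2^{-j}/M$. Hence
\[
P(\sqrt n|\est|>M)\le2\varepsilon+2C''_\varepsilon/M ,
\]
which proves the first assertion.

\emph{Necessity.} We may assume that $e(y)=\int_y^\infty S\,dx/S(y)$ is unbounded. Then $S>0$ everywhere, and $e(y)\to\infty$ along a sequence $y\to\infty$. For large $y$ and $y'>y$, consider
\[
a=\frac{1_{(y,y']}}{F((y,y'])}-\frac{1_{(z,y]}}{F((z,y])},\qquad T(x)=\int_{(x,\infty)}a\,dF .
\]
As $y'\to\infty$, Fatou's lemma gives $\liminf\int T^2/S\,dx\ge e(y)/S(y)$. At the same time $Ea(X)^2\to1/S(y)+1/F((z,y])\le2/S(y)$. After rescaling, we obtain bounded functions $a_j$ with bounded supports in $(z,\infty)$, and corresponding $T_j$, such that
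\[
Ea_j(X)=0,\qquad\int T_j^2/S\,dx=1,\qquad1\ge Ea_j(X)^2\to0 .
\]
The function $u_j(x)=\int_0^{x^+}(\Delta+T_j)/S\,dy$ is bounded. Since $\Delta T_j=0$, Fubini's theorem gives $E\{u_j(X)a_j(X)\}=1$. Therefore
\[
\sigma_j^2:=\operatorname{Var}u_j(X)\ge1/Ea_j(X)^2\longrightarrow\infty .
\]

Fix $j$ and put $\delta=\sigma_j/\sqrt n$. For large $n$, the distribution with $F$-density $1+2\delta(b+a_j)$ has gain at least
\[
2\delta(P_n-P)u_j-4\delta^2\int_0^\infty S_n(\Delta+T_j)^2/S^2\,dx ,
\]
by $\log(1+u)\ge u-u^2$. Divided by $\delta^2$, this bound converges in distribution to $2Z-4(B_0+1)$ as $n\to\infty$. Here $Z$ is standard normal and $B_0=\int\Delta^2/S\,dx$. So for large $n$ the gain is at least $\sigma_j^2/n$ with probability at least
\[
\pi_0=\tfrac12P(2Z>4B_0+5)>0 .
\]
Starting from $n_0=\delta_0=1$, choose increasing $n_j$ so large that this holds and that $\delta_j=\sigma_j/\sqrt{n_j}$ satisfies
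\[
3\delta_j\le\min(\delta_{j-1},1/n_{j-1}),\qquad6\delta_j\sup|a_j|\le1 .
\]

Let $\omega$ be smooth, with values in $[0,1]$, support in $(1,3)$ and $\omega(2)=1$. Define
\[
\frac{dF_\theta}{dF}=1+\theta b+\theta\sum_{j\ge1}\omega(\theta/\delta_j)a_j,\qquad-1\le\theta\le1 .
\]
At most one term of the sum is nonzero for each $\theta$. The density lies in $[1/2,3/2]$ and is Lipschitz in $\theta$ as an element of $L^2(F)$. Also $d(F_\theta,F)^2\le(B_0+1)\theta^2$. So this is a Lipschitz tail model.

Let $n=n_j$ and $|\theta|\le\delta_j$. If the sum vanishes, the gain is at most $\xi_n^2$ by Lemma \ref{lem:split}. Otherwise $|\theta|\le3\delta_{j+1}\le1/n$, and the gain is at most $C\chi_n/n$ by \eqref{eq:basic}. Hence the largest gain on $[-\delta_j,\delta_j]$ is $O_P(1/n_j)$. The gain at $2\delta_j$ is at least $\sigma_j^2/n_j$ with probability at least $\pi_0$. Since $\sigma_j\to\infty$,
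\[
\liminf_jP\big(\sqrt{n_j}\,|\widehat\theta_{n_j}|>\sigma_j\big)\ge\pi_0 ,
\]
and the second assertion follows.
\end{proof}

\begin{remark}
We have $K(F)<\infty$ for distributions with bounded support, for the normal, Laplace and gamma distributions, and for Weibull distributions with shape at least one. We have $K(F)=\infty$ for the lognormal distribution and for Weibull distributions with shape below one, although all their moments are finite. Theorem \ref{th:mrl} concerns the rate only and does not assert a normal limit. Its second part concerns the worst model through $F$, not any particular standard family.
\end{remark}

For Pareto data, the worst rate of Theorem \ref{th:rate} already occurs in an explicit Lipschitz model.

\begin{example}
Let $S(x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$. Then $r_n=\frac{\alpha}{\alpha-1}n^{1/\alpha-1}$. In Lemma \ref{lem:exp}, take $z_0=2$, $z=3$, $\zeta(\theta)=|\theta|$ and $\mu(\theta)=|\theta|^{1/(\alpha-1)}$, so that $\eta=\theta^2=\lambda^{\alpha-1}$. The likelihood ratio $\rho_\theta=dF_\theta/dF$ equals $1+\theta b(x)$ for $x\le3$, and
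\[
\rho_\theta(x)=1-\frac{\lambda^\alpha}2+\frac\kappa\alpha(\lambda x)^{\alpha+1}e^{-\lambda(x-3)},\qquad x>3 .
\]
It is bounded away from zero and infinity, uniformly in $x$ and $\theta$.

Consider first the $MLE$ $\widetilde\theta_n$, which is consistent by Lemma \ref{lem:exp}. For $x>3$,
\[
|\log\rho_\theta(x)|\le C\theta^2x^{\alpha-1}\min(1,\lambda x),
\]
and $EX^{\alpha-1}<\infty$. By dominated convergence, uniformly on any sequence of intervals shrinking to zero,
\[
\sum_i\log\rho_\theta(X_i)=\theta\sum_ib(X_i)-\frac{n\theta^2}2\{Eb(X)^2+o_P(1)\}.
\]
Hence $\sqrt n\,\widetilde\theta_n\overset{d}{\to}N(0,1/Eb(X)^2)$, and $Eb(X)^2$ is the Fisher information at zero.

For the $MCKLE$, fix $M>0$ and apply \eqref{eq:gain} with $y=Mn^{1/\alpha}$. Here $\eta=yS(y)$. The event $\max_iX_i\ge2y$ has limiting probability $1-\exp\{-(2M)^{-\alpha}\}>0$. On it,
\[
\Gamma_n(F_{\est})\ge\big\{M\log(1+\kappa e^{-2})-4M^{1-\alpha}\big\}n^{1/\alpha-1}-O_P(1/n).
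\]
The expression in braces is positive for large $M$. Moreover $d(G_\theta,F)^2\le W(G_\theta,F)\le C\theta^2$, so $d(F_\theta,F)\le C|\theta|$. Lemma \ref{lem:basic} and Theorem \ref{th:rate}(i) now give, for some $c>0$,
\[
\est=O_P\big(n^{-(\alpha-1)/(2\alpha)}\big),\qquad
\liminf_nP\big(|\est|\ge c\,n^{-(\alpha-1)/(2\alpha)}\big)>0 .
\]

The variance formula of \citet{MA} gives no warning of this. At $\theta=0$ their estimating function is
\[
\psi(x,0)=\int\Delta\,dy-\int_0^x\Delta/S\,dy ,
\]
which is bounded. Their constants $A=\operatorname{Var}\psi(X,0)$ and $B=\int\Delta^2/S\,dx$ are finite and positive. Thus their normal limit does not extend to all Lipschitz models with $0<A,B<\infty$, whatever fixed number of finite moments is assumed. The same holds for the scaled chi-square limit of their divergence difference statistic $2n\Gamma_n(F_{\est})$, which here exceeds $cn^{1/\alpha}$ with probability bounded away from zero.
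\end{example}

\end{document}
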